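\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Dimension-Free Logarithmic Regret for Sparse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $L_1$ penalty is the usual means of learning a sparse linear model from a stream. \citet{ma2016} state an $O(\sqrt T)$ bound on the expected penalized regret of a truncated gradient method that purges features as it runs. We show that for squared, logistic and other exp-concave losses the rate can be reduced to $O(\log T)$ at any fixed penalty $g>0$, and to $O(T^{1/3})$ uniformly in $g\ge0$. The bounds hold on every data sequence, do not involve the dimension, and need no eigenvalue condition on the design. For inputs in the Euclidean unit ball with at most $d$ nonzero entries, and weights in an $L_1$ ball of radius $R\le 1$, we determine the high-dimensional minimax regret of squared and logistic loss up to absolute constants:
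\[
\kappa\log\frac{eR^2T}{\kappa^3},\qquad \kappa=\min\Big\{\frac{\sqrt d}{g},\ \frac1{g^2},\ (R^2T)^{1/3}\Big\}.
\]
It is attained by a deterministic algorithm that solves one convex program per round on an active set of $O(\min\{\sqrt d/g,1/g^2\})$ features, a size that is also optimal. For general convex losses the algorithm retains the rate $O(\sqrt T)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In text and click data, the pool of features is often far larger than the number of samples, while each sample touches only a few features. Online algorithms suit such data because they handle one sample at a time, and an $L_1$ penalty keeps the model small. Their performance is measured by the \emph{penalized regret}: the cumulative loss plus penalty of the learner, minus that of a fixed weight vector.

The standard methods for this criterion are of first order. They include truncated gradient \citep{langford2009}, forward-backward splitting \citep{duchi2009} and regularized dual averaging \citep{xiao2010}. \citet{ma2016} adapt truncated gradient to sparse inputs by shrinking each weight according to a per-feature counter and purging the features that are truncated too often. Their main theorem gives a regret of order $\sqrt T$ after $T$ rounds. Adaptive and parameter-free methods \citep{duchi2011,cutkosky2018} refine the dependence on the gradients and on the comparator, but without strong convexity their worst-case order is again $\sqrt T$.

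Faster rates are available for curved losses, each at a price. The second-order methods of \citet{hazan2007} have regret $O(p\log T)$ with $p$ features, which is uninformative when $p>T$. The dimension can be removed if a decaying envelope for the weights is known beforehand \citep{aggarwal2026}. \citet{gerchinovitz2013} obtains, for the unpenalized squared loss, a regret of order $\|w^*\|_0\log(pT)$ against $w^*$; his forecaster integrates over a heavy-tailed prior on $\mathbb R^p$ and does not output sparse weights. Efficient methods with fast sparse rates assume irrepresentability \citep{steinhardt2014}, restricted isometry \citep{kale2017}, a {\L}ojasiewicz inequality \citep{gaillard2018} or sparse strong convexity \citep{yang2026}. Screening rules \citep{elghaoui2012,liang2021} discard features from penalized problems with the aim of identifying the support and saving computation. To our knowledge, no bound on the penalized regret has been given that is $o(\sqrt T)$, independent of $p$, and valid for arbitrary designs.

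In this paper we prove such a bound and show that it is optimal. The essential condition on the inputs is a bound on their Euclidean norm, which \citet{langford2009} and \citet{ma2016} already use. As $T$ grows, the minimax regret first increases like $T^{1/3}$ and then like $k\log T$, where $k\asymp\min\{\sqrt d/g,1/g^2\}$ takes the place of the dimension. The exponent $1/3$ is the one associated with classes of entropy $1/\varepsilon$ \citep{rakhlin2014}. In contrast, when the inputs are bounded only coordinatewise, the unpenalized regret on an $L_1$ ball is of order at least $\sqrt T$ in high dimension \citep{gerchinovitz2014}.

Our \emph{purged volumetric leader} algorithm has three components. First, a feature is active only while its accumulated gradient magnitude exceeds a fixed fraction of the accumulated penalty. Second, the statistics of a purged feature are deleted and replaced by a discount on its penalty, so that it can return later without harming the regret. Third, the active weights are regularized by a log-determinant whose scale follows the weights themselves. The quadratic surrogate losses come from \citet{hazan2007} and \citet{vanerven2016}. The volumetric barrier is due to \citet{vaidya1996}, and \citet{jezequel2022} brought it to online learning for portfolio selection. Dropping infrequent items while keeping a bound on what was forgotten is familiar from frequency counting \citep{manku2002}. What we add is a form of the barrier whose cost is free of the dimension, the exchange of statistics for a discount, and the matching lower bound.

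Section~\ref{sec:setting} recalls the problem and the bound to be improved. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:prop} gives its regret. Section~\ref{sec:practical} concerns implementation, Section~\ref{sec:lower} establishes optimality, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Truncated Gradient and the Penalized Regret}\label{sec:setting}

Let $\W=\{w\in\mathbb R^p:\|w\|_1\le R\}$, let $g\ge0$, and write $\|\cdot\|$ for the Euclidean norm. In round $t$ the learner chooses $w_t\in\W$. A sample $z_t=(x_t,y_t)$ then arrives, and the learner observes a subgradient $h_t=L'(w_t,z_t)$ of the loss $L(\cdot,z_t)$ at $w_t$. As in equation~(3) of \citet{ma2016}, the regret against $w^*\in\W$ is
\[
\Reg_T(w^*)=\sum_{t=1}^T\big(L(w_t,z_t)+g\|w_t\|_1\big)-\sum_{t=1}^T\big(L(w^*,z_t)+g\|w^*\|_1\big).
\]
For convex losses it is at most the linearized regret
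\[
\Lin_T(w^*)=\sum_{t=1}^T\big(\ip{h_t}{w_t-w^*}+g\|w_t\|_1-g\|w^*\|_1\big).
\]

Truncated gradient alternates gradient steps of size $\theta$ with soft-thresholding by an amount called the \emph{gravity}. \citet{ma2016} analyze their stabilized version for samples drawn from a finite training set. They assume that weights are bounded by $C$, that $w^*$ has a small number $d^*$ of nonzero entries, and that
\begin{equation}\label{eq:self}
\|L'(w,z)\|^2\le A\,L(w,z)+B .
\end{equation}
Put $\Lambda_T=\sum_{t\le T}(L(w^*,z_t)+g\|w^*\|_1-g\|w_t\|_1)$. Written for a constant penalty, the bound in their Theorem~1 is the expectation of
\begin{equation}\label{eq:old}
\frac{\theta(A\Lambda_T+BT)+\|w^*\|^2/\theta}{2-\theta A},
\end{equation}
less a term involving constants $\varepsilon_t$ for which no positive lower bound is given. Their Corollary~1 takes $\theta=T^{-1/2}$ and arrives at $O(\sqrt T)$. None of our arguments relies on these results.

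\section{The Purged Volumetric Leader for Sparse Learning}\label{sec:alg}

The algorithm has a learning rate $\eta$ and a sequence of scales $\beta_t$. With $G$ a bound on $\|h_t\|$, we call the parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
0<\eta\le\frac1{4GR},\qquad 0<\beta_1\le\dots\le\beta_T,\qquad \beta_t\le\beta_1+\frac{\eta gt}{8}\quad(t\le T).
\end{equation}
Write $a_t=\eta h_t$. For a vector or a matrix, $[\,\cdot\,]_\Omega$ sets to zero every entry that has an index outside $\Omega$.

\subsection{Counters and the Active Set}

A feature can lower the penalized loss only if its gradients outweigh the penalty. We therefore define
\[
c_{t,j}=\sum_{s<t}|h_{s,j}|,\qquad \Omega_t=\{j:c_{t,j}>gt/4\}.
\]
In particular $\Omega_1=\emptyset$. A purged feature may re-enter, since on an arbitrary sequence it may become important at any time.

\subsection{Purging with Discounted Gravity}

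A coordinate of a past gradient is remembered only as long as its feature stays active. In round $t$, what remains of $a_s$, $s<t$, is
\[
a_s^{(t)}=[a_s]_{\Omega_{s+1}\cap\dots\cap\Omega_t}.
\]
With $\chi(y)=y+y^2$, the remembered surrogate loss and second-moment matrix are
\[
Q_t(w)=\sum_{s<t}\chi\big(\ip{a_s^{(t)}}{w}-\ip{a_s}{w_s}\big),\qquad
S_t=\sum_{s<t}a_s^{(t)}(a_s^{(t)})^{\top}.
\]
The forgotten coordinates might have favored a feature. We compensate for this by lowering its gravity $\gamma_{t,j}$:
\[
e_{t,j}=\sum_{s<t}\big|a_{s,j}-a_{s,j}^{(t)}\big|,\qquad \gamma_{t,j}=\eta gt+4\beta_1-2e_{t,j}.
\]

\subsection{Volumetric Regularization with an Annealed Scale}

For a positive semidefinite matrix $S$ and $\beta>0$, let
\[
V(w;S,\beta)=\log\det(I+DSD)-4\sum_{j=1}^p\log(1+\beta|w_j|),\qquad D=\diag\big(\beta^{-1}+|w_j|\big).
\]
A feature with weight zero raises $V$ by at most $S_{jj}/\beta^2$. These costs sum to a trace, which does not grow with $p$. Increasing $\beta$ over time will keep their total logarithmic in $T$. The algorithm plays
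\begin{equation}\label{eq:F}
w_t\in\argmin_{w\in\W}F_t(w),\qquad F_t(w)=Q_t(w)+\sum_{j=1}^p\gamma_{t,j}|w_j|+V(w;S_t,\beta_t).
\end{equation}
A minimizer exists by compactness. Up to a constant, $Q_t(w)=\ip{b_t}{w}+w^\top S_tw$ for a vector $b_t$, which leads to the recursion in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The purged volumetric leader.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Parameters:} $g$, $R$, $\eta$, $(\beta_t)$.
\STATE {\bfseries Initialization:} $c_1=e_1=b_1=0$, $S_1=0$, $\Omega_1=\emptyset$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Play $w_t$ from \eqref{eq:F}, observe $h_t$, and set $a_t=\eta h_t$.
\STATE $c_{t+1,j}=c_{t,j}+|h_{t,j}|$ and $\Omega_{t+1}=\{j:c_{t+1,j}>g(t+1)/4\}$.
\STATE $S_{t+1}=[S_t+a_ta_t^\top]_{\Omega_{t+1}}$ and $b_{t+1}=[b_t+(1-2\ip{a_t}{w_t})a_t]_{\Omega_{t+1}}$.
\STATE $e_{t+1,j}=e_{t,j}$ if $j\in\Omega_{t+1}$, and $e_{t+1,j}=\eta c_{t+1,j}$ otherwise.
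\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Properties of the Purged Volumetric Leader}\label{sec:prop}

The samples are arbitrary and may depend on the learner's choices. Assumption~\ref{as:1} is in force throughout this section; Assumption~\ref{as:2} is used only where stated.

\begin{assumption}\label{as:1}
The loss is convex in $w$. For all $w\in\W$ and all samples $z$, the subgradient $L'(w,z)$ has norm at most $G$ and at most $d$ nonzero entries, where $d\ge1$. The penalty satisfies $0\le g\le G$.
\end{assumption}

The choice $d=p$ is allowed, so dense inputs are covered. If $g>G$, always playing zero is optimal. In the setting of \citet{ma2016} one may take $R=Cd^*$, and $G$ is finite because $\W$ is compact and the training set is finite.

\begin{assumption}\label{as:2}
There is $\alpha>0$ such that, for all $u,w\in\W$ and all samples $z$,
\[
L(u,z)\ge L(w,z)+\ip{L'(w,z)}{u-w}+\alpha\ip{L'(w,z)}{u-w}^2 .
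\]
\end{assumption}

This holds for every exp-concave loss with bounded gradients \citep[Lemma~3]{hazan2007}. For linear prediction with $\|x\|\le X$, Taylor's formula gives explicit constants. The squared loss $\frac12(y-\ip wx)^2$ with $|y|\le Y$ has $G=X(Y+RX)$ and $\alpha=\frac12(Y+RX)^{-2}$. The logistic loss has $G=X$ and $\alpha=e^{-RX}/8$. Correlations between features are unrestricted.

Define the \emph{effective dimension}
\[
k=\min\Big\{\frac{4\sqrt d\,G}{g},\ \frac{16G^2}{g^2}\Big\},
\]
with $k=\infty$ when $g=0$. For $g>0$ we have $k\ge4G/g\ge4$. In the next three lemmas the parameters are admissible.

\begin{lemma}\label{lem:active}
For every $t\le T$, we have $|\Omega_t|\le k$, $\gamma_{t,j}\ge4\beta_t$ for all $j$, and $w_{t,j}=0$ for $j\notin\Omega_t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:1}.\end{proof}

Thus every iterate is sparse, and the discounts never use up more than half of the accumulated penalty. To describe a single round, let $S_t^+=S_t+a_ta_t^\top$ and let
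\[
F_t^+(w)=Q_t(w)+\chi(\ip{a_t}{w-w_t})+\sum_{j}\gamma_{t,j}|w_j|+V(w;S_t^+,\beta_t)
\]
be the objective after the new gradient has been added but before anything is purged.

\begin{lemma}\label{lem:step}
The function $F_t$ is convex, and $F_t^+(w)\ge F_t(w_t)$ for all $w\in\W$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:2}.\end{proof}

Lemma~\ref{lem:step} says that whatever could be gained on the new sample by moving away from $w_t$ is offset by the growth of the log-determinant. The next lemma bounds the cost of purging and of changing the scale.

\begin{lemma}\label{lem:purge}
For $t<T$, with $P_t=\tr S_t^+-\tr S_{t+1}\ge0$,
\[
F_{t+1}(w_{t+1})\ge F_t^+(w_{t+1})+\eta g\|w_{t+1}\|_1-\frac{P_t}{\beta_t^2}-6|\Omega_{t+1}|\log\frac{\beta_{t+1}}{\beta_t}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:3}.\end{proof}

A purge is charged only for the squared gradient entries that it deletes, and each entry is deleted at most once. Hence the number of times that features enter and leave plays no part in the following bound.

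\begin{thm}\label{thm:general}
With admissible parameters, Algorithm~\ref{alg} satisfies, on every sequence and for every $w^*\in\W$,
\begin{equation}\label{eq:general}
\Lin_T(w^*)\le\eta\sum_{t=1}^T\ip{h_t}{w_t-w^*}^2+\frac{\Gamma_T}{\eta},
\end{equation}
where
\[
\Gamma_T=\min\big\{4\beta_1\|w^*\|_1,\ 3\beta_1^2\|w^*\|^2\big\}+2\eta^2\sum_{t=1}^T\frac{\|h_t\|^2}{\beta_t^2}+6\sum_{t=2}^T|\Omega_t|\log\frac{\beta_t}{\beta_{t-1}} .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:4}.\end{proof}

Curvature cancels the first term of \eqref{eq:general}. Choosing the scales to balance the three parts of $\Gamma_T$ then gives our main result.

\begin{thm}\label{thm:main}
Let $0<\eta\le1/(4GR)$ and set
\[
N=(\eta GR)^2T,\qquad \kappa=\min\{k,N^{1/3}\},\qquad \beta_t=\max\big\{\kappa/R,\ \eta G\sqrt{t/\kappa}\big\}.
\]
These parameters are admissible, every $w_t$ has at most $k$ nonzero entries, and $\Gamma_T\le6\kappa\log(eN/\kappa^3)$. If also Assumption~\ref{as:2} holds and $\eta\le\alpha$, then on every sequence and for every $w^*\in\W$,
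\begin{equation}\label{eq:main}
\Reg_T(w^*)\le\frac{6\kappa}{\eta}\log\frac{eN}{\kappa^3}=
\begin{cases}
6\,(G^2R^2T/\eta)^{1/3},& N\le k^3,\\[2pt]
(6k/\eta)\log(eN/k^3),& N>k^3.
\end{cases}
\end{equation}
\end{thm}

\begin{proof}
Let $T_0=\kappa^3/(\eta GR)^2$, so that $\beta_t=\eta G\sqrt{\max\{t,T_0\}/\kappa}$ and $T/T_0=N/\kappa^3\ge1$. If $N\le k^3$, then $T_0=T$ and the scales are constant, hence admissible. Otherwise $g>0$, $\kappa=k$ and $T_0\ge16k^3$. In this case $\beta_t=\beta_1$ for $t\le T_0$, while for $t>T_0$,
\[
\frac{\beta_t}{\eta gt}=\frac{G/g}{\sqrt{kt}}\le\frac{k/4}{4k^2}\le\frac18 .
\]
So \eqref{eq:adm} holds in both cases, $\beta_1=\kappa/R$, and sparsity follows from Lemma~\ref{lem:active}.

The first part of $\Gamma_T$ is at most $4\kappa$. The second is at most $2\kappa\sum_{t\le T}1/\max\{t,T_0\}\le2\kappa(1+\log(T/T_0))$. The third vanishes if $N\le k^3$, and otherwise is at most $6k\log(\beta_T/\beta_1)=3\kappa\log(T/T_0)$. Adding the three gives the bound on $\Gamma_T$. Finally, Assumption~\ref{as:2} yields $\Reg_T(w^*)\le\Lin_T(w^*)-\alpha\sum_t\ip{h_t}{w_t-w^*}^2$, and \eqref{eq:main} follows from \eqref{eq:general}.
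\end{proof}

For fixed $g>0$ the regret is $O(\log T)$. Since $\log(ex^3)\le3x$ for $x\ge1$, it is also at most $18(G^2R^2T/\eta)^{1/3}$ for every $g$. The improvement on $\sqrt T$ is therefore polynomial even if the penalty is sent to zero with the horizon. The comparator need not be sparse.

Theorem~\ref{thm:general} also covers losses without curvature, such as the hinge loss. Part~(a) below recovers \eqref{eq:old} up to a constant, on every sequence. Part~(b) uses a Bernstein condition in the manner of \citet{vanerven2016}.

\begin{cor}\label{cor:convex}
(a) Let $0<\theta\le3R/G$, $\eta=\theta/(12R^2)$ and $\beta_t=1/R$. Then
\[
\Reg_T(w^*)\le\frac{36\|w^*\|^2}{\theta}+\frac\theta2\sum_{t=1}^T\|h_t\|^2,
\]
which is at most $14GR\sqrt T$ for $\theta=3R/(G\sqrt T)$. If \eqref{eq:self} holds and $\theta A<2$, then
\[
\Reg_T(w^*)\le\frac{\theta(A\Lambda_T+BT)+72\|w^*\|^2/\theta}{2-\theta A}.
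\]
(b) Let the samples be i.i.d., and suppose that a fixed $w^*\in\W$ and $B_0>0$ satisfy, for all $w\in\W$,
\[
\E\ip{L'(w,z)}{w-w^*}^2\le B_0\big(\E\ip{L'(w,z)}{w-w^*}+g\|w\|_1-g\|w^*\|_1\big).
\]
With the parameters of Theorem~\ref{thm:main} and $\eta\le1/(2B_0)$, we have $\E\,\Reg_T(w^*)\le(12\kappa/\eta)\log(eN/\kappa^3)$.
\end{cor}

\begin{proof}
(a) As $\ip{h_t}{w_t-w^*}^2\le4R^2\|h_t\|^2$, the right side of \eqref{eq:general} is at most $3\|w^*\|^2/(\eta R^2)+6\eta R^2\sum_t\|h_t\|^2$. Under \eqref{eq:self}, substitute $\sum_t\|h_t\|^2\le A(\Reg_T(w^*)+\Lambda_T)+BT$ and rearrange.

(b) Since $w_t$ is independent of $z_t$, the first term on the right of \eqref{eq:general} has expectation at most $\frac12\E\,\Lin_T(w^*)$. Move it to the left and use the bound on $\Gamma_T$.
\end{proof}

\section{Practical Remarks}\label{sec:practical}

Only features in $\Omega_t$ or in the support of $h_t$ can belong to $\Omega_{t+1}$, and $e_{t,j}=\eta c_{t,j}$ outside $\Omega_t$. The updates in Algorithm~\ref{alg} therefore take $O(d+k^2)$ operations per round. The memory is $O(k^2)$ numbers plus one counter for each feature encountered. By Lemmas~\ref{lem:active} and~\ref{lem:step}, problem \eqref{eq:F} is a convex program in $|\Omega_t|\le\min\{k,dt\}$ variables, and its objective and a subgradient can be evaluated in $O(|\Omega_t|^3)$ operations. Our analysis takes this program to be solved exactly. A round costs more than a round of truncated gradient, but for fixed $g>0$ the size of the program grows with neither $p$ nor $t$.

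For $g>0$ the horizon need not be known. If $\kappa$ is replaced by $k$ in the definition of $\beta_t$, the proof of Theorem~\ref{thm:main} gives $\Reg_T(w^*)\le(6k/\eta)\log(e\max\{1,N/k^3\})$ for all $T$ at once.

The active set can also be made insensitive to the order of the samples, which is one of the concerns of \citet{ma2016}. Suppose that $\|x_t\|\le1$, $\|x_t\|_0\le d$ and $|h_{t,j}|\le G|x_{t,j}|$, and define $\Omega_t$ using $G\sum_{s<t}|x_{s,j}|$ in place of $c_{t,j}$. These counters dominate the old ones and obey the same norm bounds. Lemma~\ref{lem:active} therefore still holds, and no other proof uses the form of $\Omega_t$. After each full pass over a training set, the active set is then the same for all orderings, although the weights on it may differ.

\section{Results on Optimality}\label{sec:lower}

In this section the loss is the squared loss $\frac12(y-\ip wx)^2$ or the logistic loss $\log(1+e^{-y\ip wx})$, and
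\begin{equation}\label{eq:norm}
y\in\{-1,1\},\qquad\|x\|\le1,\qquad\|x\|_0\le d,\qquad R\le1,\qquad 0\le g\le1/12 .
\end{equation}
A learner is any rule, possibly randomized, that chooses $w_t\in\W$ from $z_1,\dots,z_{t-1}$. We read $1/0$ as $\infty$.

\begin{thm}\label{thm:lower}
Let $m$ be an integer with $1\le m\le\min\{p,\ \sqrt d/(8g),\ 1/(128g^2)\}$. For every learner there are $w^*\in\W$ and a distribution of i.i.d.\ samples satisfying \eqref{eq:norm} such that
\[
\E\,\Reg_T(w^*)\ge\frac m{72}\log\Big(1+\frac{R^2T}{53m^3}\Big).
\]
If the learner always has fewer than $m$ nonzero weights, the right side can be replaced by $R^2T/(96m^3)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:5}.\end{proof}

The second statement shows that, when $p\ge k$, order $k$ nonzero weights are necessary for sublinear regret. The first matches Theorem~\ref{thm:main} jointly in $T$, $R$, $g$ and $d$.

\begin{cor}\label{cor:minimax}
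Assume \eqref{eq:norm} and $R^2T\ge1$. Let $\kappa_*=\min\{\sqrt d/g,\ 1/g^2,\ (R^2T)^{1/3}\}$ and $p\ge\kappa_*$. Up to absolute constant factors,
\[
\inf_{\mathrm{learner}}\ \sup_{z_1,\dots,z_T}\ \sup_{w^*\in\W}\E\,\Reg_T(w^*)\ \asymp\ \kappa_*\log\frac{eR^2T}{\kappa_*^3}.
\]
\end{cor}

\begin{proof}
The squared loss satisfies Assumption~\ref{as:2} with $\alpha=1/8$. The logistic loss does so with $\alpha=1/12$, because its second derivative exceeds $1/6$ on $[-1,1]$. Apply Theorem~\ref{thm:main} with $G=2$ and $\eta=1/12$. Then $N=R^2T/36$ and $36^{-1/3}\kappa_*\le\kappa\le64\kappa_*$, which gives the upper bound. For the lower bound, $m=\max\{1,\lfloor\kappa_*/128\rfloor\}$ is allowed in Theorem~\ref{thm:lower} and lies in $[\kappa_*/256,\kappa_*]$. It remains to note that $R^2T/\kappa_*^3\ge1$ and that $\log(1+x/53)\asymp\log(ex)$ for $x\ge1$.
\end{proof}

Some condition beyond convexity is needed for a rate below $\sqrt T$. Take the hinge loss, a single feature $x_t=1$, and i.i.d.\ labels with mean $g$. On $\W$ the loss is $1-yw$, so every learner has expected penalized loss at least $T$. The better of $w^*=0$ and $w^*=R$ has penalized loss $T-R\max\{0,\sum_t(y_t-g)\}$, whose expectation is $T-\Omega(R\sqrt T)$. Thus the order in Corollary~\ref{cor:convex}(a) is also optimal.

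\section{Conclusion}\label{sec:concl}

For curved losses and inputs of bounded Euclidean norm, the $L_1$ penalty replaces the number of features by an effective dimension that depends only on the penalty level and on the size and sparsity of the gradients. This lowers the regret from $O(\sqrt T)$ to $O(\log T)$, after an initial phase of order $T^{1/3}$. Both phases are optimal, and so is the size of the active set. The gain comes from a second-order algorithm, which we have not evaluated empirically. Whether it can be had at the $O(d)$ cost per round of truncated gradient is open. So is the right dependence on $R$ for the logistic loss when $R$ is large, where our curvature constant decays exponentially.

\appendix

\section{Proof of Lemma~\ref{lem:active}}\label{app:1}

By Assumption~\ref{as:1} and the triangle inequality, $\|c_t\|\le Gt$ and $\|c_t\|_1\le\sqrt d\,Gt$. Hence $|\Omega_t|(gt/4)^2\le G^2t^2$ and $|\Omega_t|\,gt/4\le\sqrt d\,Gt$, so $|\Omega_t|\le k$.

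Fix $j$ and let $\tau\le t$ be the last round with $j\notin\Omega_\tau$. Such a round exists because $\Omega_1=\emptyset$. We have $a^{(t)}_{s,j}=0$ for $s<\tau$ and $a^{(t)}_{s,j}=a_{s,j}$ for $\tau\le s<t$. Therefore $e_{t,j}=\eta c_{\tau,j}\le\eta gt/4$, and by \eqref{eq:adm},
\[
\gamma_{t,j}\ge4\beta_1+\eta gt/2\ge4\beta_t .
\]

If $j\notin\Omega_t$, then $Q_t$ does not depend on $w_j$, and row and column $j$ of $S_t$ vanish. So $F_t$ depends on $w_j$ only through $\gamma_{t,j}|w_j|-4\log(1+\beta_t|w_j|)$. This is zero at $w_j=0$ and positive elsewhere. Setting a coordinate to zero keeps a point in $\W$, so $w_{t,j}=0$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:2}

Write $\beta=\beta_t$, $S=S_t$, $\gamma_j=\gamma_{t,j}$ and $v_j=\beta^{-1}+|w_j|$, so that $D=\diag(v_j)$.

\emph{Convexity.} The function $\psi(x)=\beta|x|-\log(1+\beta|x|)$ is twice continuously differentiable, with $\psi''(x)=(\beta^{-1}+|x|)^{-2}$. Decompose $F_t=U+H$, where $U(w)=Q_t(w)+2\sum_j\psi(w_j)$ is smooth and convex. Expanding in principal minors,
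\[
\det(I+DSD)=\sum_{J\subseteq\{1,\dots,p\}}\det(S_{JJ})\prod_{j\in J}v_j^2,
\]
where every minor is nonnegative and the empty one equals $1$. Hence, up to an additive constant, $H(w)$ equals
\[
\tilde H(v)=\sum_j(\gamma_j-2\beta)v_j+f(\log v_1,\dots,\log v_p),\qquad
f(\xi)=\log\sum_J\det(S_{JJ})\exp\Big(-2\sum_{j\notin J}\xi_j\Big).
\]
As a log-sum-exp function, $f$ is convex, and its partial derivatives lie in $[-2,0]$. A convex nonincreasing function of concave arguments is convex, so $\tilde H$ is convex. On $[\beta^{-1},\infty)^p$, Lemma~\ref{lem:active} gives
\[
\partial_j\tilde H\ge\gamma_j-2\beta-2/v_j\ge\gamma_j-4\beta\ge0 .
\]
Each $v_j$ is a convex function of $w$ with values in $[\beta^{-1},\infty)$. Thus $H$ is convex, and so is $F_t$.

\emph{Growth around the minimizer.} Fix $w\in\W$, and put $\Delta=w-w_t$ and $r_j=|\Delta_j|/v_j$. Here $v$ and $D$ are evaluated at $w$. For $0<\epsilon\le1$, optimality of $w_t$ and convexity of $H$ give
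\[
0\le\frac{U(w_t+\epsilon\Delta)-U(w_t)}{\epsilon}+H(w)-H(w_t).
\]
Letting $\epsilon\to0$, we obtain $F_t(w)-F_t(w_t)\ge U(w)-U(w_t)-\ip{\nabla U(w_t)}{\Delta}$. The Hessian of $Q_t$ is $2S$, and $\psi''\ge(v_j+|\Delta_j|)^{-2}$ between $w_{t,j}$ and $w_j$. By Taylor's formula,
\begin{equation}\label{eq:growth}
F_t(w)-F_t(w_t)\ge\Delta^\top S\Delta+\sum_j\frac{r_j^2}{(1+r_j)^2}\ge\Delta^\top S\Delta+\frac14\sum_j\min\{r_j^2,1\}.
\end{equation}

\emph{Adding the new gradient.} Let $y=\ip{a_t}{\Delta}$ and $\sigma=a_t^\top(S+D^{-2})^{-1}a_t$. By the matrix determinant lemma,
\[
F_t^+(w)=F_t(w)+\chi(y)+\log(1+\sigma).
\]
If $a_t=0$ the claim is immediate, so let $\sigma>0$. If some $r_j>1$, the right side of \eqref{eq:growth} is at least $1/4$, and the claim follows from $\chi\ge-1/4$. Otherwise \eqref{eq:growth} and the Cauchy--Schwarz inequality give
\[
F_t(w)-F_t(w_t)\ge\tfrac14\Delta^\top(S+D^{-2})\Delta\ge\frac{y^2}{4\sigma}.
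\]
The claim now follows from
\[
\frac{y^2}{4\sigma}+y+y^2\ge-\frac{\sigma}{1+4\sigma}\ge-\frac{\sigma}{1+\sigma}\ge-\log(1+\sigma).
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:purge}}\label{app:3}

Write $w=w_{t+1}$ and $\Omega=\Omega_{t+1}$. By Lemma~\ref{lem:active}, $w$ is supported on $\Omega$. On this set $a_s^{(t+1)}$ agrees with $a_s^{(t)}$ for $s<t$, and $a_t^{(t+1)}$ agrees with $a_t$. Hence $Q_{t+1}(w)=Q_t(w)+\chi(\ip{a_t}{w-w_t})$, and $\gamma_{t+1,j}=\gamma_{t,j}+\eta g$ for $j\in\Omega$. It follows that
\begin{equation}\label{eq:diff}
F_{t+1}(w)-F_t^+(w)=\eta g\|w\|_1+V(w;S_{t+1},\beta_{t+1})-V(w;S_t^+,\beta_t).
\end{equation}

Let $D$ and $D'$ be the diagonal matrices at $w$ for the scales $\beta_t$ and $\beta_{t+1}$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (the Hadamard--Fischer inequality). Apply this with the block $\Omega$ and singletons outside it, where $D_{jj}=1/\beta_t$. Since $S_{t+1}=[S_t^+]_\Omega$,
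\begin{equation}\label{eq:fischer}
V(w;S_t^+,\beta_t)-V(w;S_{t+1},\beta_t)\le\sum_{j\notin\Omega}\log\Big(1+\frac{(S_t^+)_{jj}}{\beta_t^2}\Big)\le\frac{P_t}{\beta_t^2}.
\end{equation}

Next let $\rho=\beta_{t+1}/\beta_t\ge1$ and $M=S_{t+1}^{1/2}$. We have $D^2\preceq\rho^2D'^2$, and $M$ has rank at most $|\Omega|$. Therefore
\[
\det(I+DS_{t+1}D)=\det(I+MD^2M)\le\det(I+\rho^2MD'^2M)\le\rho^{2|\Omega|}\det(I+D'S_{t+1}D').
\]
Also $\log(1+\beta_{t+1}|w_j|)-\log(1+\beta_t|w_j|)$ is at most $\log\rho$ on $\Omega$ and is zero elsewhere. Together these give
\[
V(w;S_{t+1},\beta_t)-V(w;S_{t+1},\beta_{t+1})\le6|\Omega|\log\rho .
\]
Combining this with \eqref{eq:diff} and \eqref{eq:fischer} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:4}

We bound $F_T^+(w^*)$ from both sides. Since $\Omega_1=\emptyset$, we have $w_1=0$ and $F_1(w_1)=0$. Applying Lemmas~\ref{lem:step} and~\ref{lem:purge} alternately,
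\begin{equation}\label{eq:low}
F_T^+(w^*)\ge F_T(w_T)\ge\eta g\sum_{t=1}^T\|w_t\|_1-\sum_{t<T}\frac{P_t}{\beta_t^2}-6\sum_{t=2}^T|\Omega_t|\log\frac{\beta_t}{\beta_{t-1}}.
\end{equation}

For the upper bound, $\eta GR\le1/4$ implies that $\ip{a_s^{(T)}}{w^*}-\ip{a_s}{w_s}$ and $\ip{a_s}{w^*-w_s}$ both lie in $[-\frac12,\frac12]$, where $\chi$ is $2$-Lipschitz. Hence
\[
Q_T(w^*)\le\sum_{s<T}\chi(\ip{a_s}{w^*-w_s})+2\sum_je_{T,j}|w_j^*|.
\]
The last sum is cancelled by the discount in $\gamma_{T,j}$, so
\begin{equation}\label{eq:up}
F_T^+(w^*)\le\sum_{t=1}^T\chi(\ip{a_t}{w^*-w_t})+\eta gT\|w^*\|_1+4\beta_1\|w^*\|_1+V(w^*;S_T^+,\beta_T).
\end{equation}

Let $\phi(x)=\log(1+x^2)-4\log(1+x)$ for $x\ge0$. This function is decreasing, because $2x(1+x)<4(1+x^2)$. Since $\phi(0)=0$ and $x-\log(1+x)\le x^2/2$, it satisfies $4x+\phi(x)\le\min\{4x,3x^2\}$. With $x=\beta_T|w^*_j|$ and $q=(S_T^+)_{jj}/\beta_T^2$, the $j$th diagonal entry of $I+DS_T^+D$ is $1+(1+x)^2q\le(1+x^2)(1+2q)$. Hadamard's inequality gives
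\[
V(w^*;S_T^+,\beta_T)\le\frac{2\tr S_T^+}{\beta_T^2}+\sum_j\phi(\beta_T|w_j^*|)\le\frac{2\tr S_T^+}{\beta_T^2}+\sum_j\phi(\beta_1|w_j^*|).
\]
The last two terms of \eqref{eq:up} therefore total at most
\[
\min\{4\beta_1\|w^*\|_1,\,3\beta_1^2\|w^*\|^2\}+2\tr S_T^+/\beta_T^2 .
\]

Finally, $\tr S_t^+=\tr S_t+\|a_t\|^2$ and $S_1=0$, so
\[
\sum_{t<T}\frac{P_t}{\beta_t^2}+\frac{\tr S_T^+}{\beta_T^2}=\sum_{t=1}^T\frac{\|a_t\|^2}{\beta_t^2}+\sum_{t=2}^T\Big(\frac1{\beta_t^2}-\frac1{\beta_{t-1}^2}\Big)\tr S_t\le\eta^2\sum_{t=1}^T\frac{\|h_t\|^2}{\beta_t^2}.
\]
Comparing \eqref{eq:low} with \eqref{eq:up} and using $P_t\ge0$, we conclude that
\[
-\sum_{t=1}^T\chi(\ip{a_t}{w^*-w_t})+\eta g\sum_{t=1}^T(\|w_t\|_1-\|w^*\|_1)\le\Gamma_T .
\]
The left side equals $\eta\Lin_T(w^*)-\eta^2\sum_t\ip{h_t}{w_t-w^*}^2$. Dividing by $\eta$ gives \eqref{eq:general}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:5}

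We bias the labels so that the penalty is exactly offset on $m$ features, and then apply the van Trees inequality. \citet{gaillard2019} use that inequality in a similar way for unpenalized regression.

\emph{Inputs.} Let $r=\max\{1,\lceil64g^2m^2\rceil\}$. The conditions on $m$ give $64g^2m^2\le\min\{d,m/2\}$, so $r\le d$ and $r\le(m+1)/2$. Let $x$ equal $r^{-1/2}$ on a uniformly random $r$-subset of $\{1,\dots,m\}$ and zero elsewhere. Then $\|x\|=1$, and for distinct $i,j\le m$,
\[
\E x_j=\frac{\sqrt r}m,\qquad \E x_j^2=\frac1m,\qquad 0\le\E x_ix_j=\frac{r-1}{m(m-1)}\le\frac1{2m}.
\]
Consequently $\E\ip xu^2\ge\frac1{2m}\sum_{j\le m}u_j^2$ for all $u$. This also holds when $m=1$.

\emph{Labels.} Write $L(w,z)=l(\ip wx,y)$. For both losses $\partial_vl(v,y)=c\,(\varphi(v)-y)$, with $c=1$, $\varphi(v)=v$ for the squared loss and $c=\frac12$, $\varphi(v)=\tanh(v/2)$ for the logistic loss. In either case $\varphi(0)=0$, $0\le\varphi'\le1$, and $\partial_v^2l\ge1/6$ on $[-1,1]$. Let $\ell=R/(2m)$, and let $w^*$ have $w_j^*\in[0,\ell]$ for $j\le m$ and $w_j^*=0$ otherwise. Put $\mu=gm/(c\sqrt r)$, which is at most $1/4$ because $\sqrt r\ge8gm$. Draw $y\in\{-1,1\}$ with
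\[
\E[y\mid x]=\varphi(\ip{w^*}{x})+\mu\in[0,3/4].
\]

\emph{Excess risk.} Let $\mathcal L(w)=\E L(w,z)$. Then $\partial_j\mathcal L(w^*)=-c\mu\,\E x_j=-g$ for $j\le m$, and the other partial derivatives vanish. For $w\in\W$ we have $|\ip wx|\le1$, so Taylor's formula gives
\[
\mathcal L(w)\ge\mathcal L(w^*)-g\sum_{j\le m}(w_j-w_j^*)+\frac1{12}\E\ip{x}{w-w^*}^2 .
\]
Since $\|w\|_1\ge\sum_{j\le m}w_j$, with equality at $w^*$,
\begin{equation}\label{eq:excess}
\mathcal L(w)+g\|w\|_1-\mathcal L(w^*)-g\|w^*\|_1\ge\frac1{24m}\sum_{j\le m}(w_j-w_j^*)^2 .
\end{equation}
For fixed $w^*$, the sample $z_t$ is independent of $w_t$. The expected regret in round $t$ is thus the expectation of the left side of \eqref{eq:excess} at $w=w_t$. If $w_j^*=\ell$ for all $j\le m$ and $w_t$ has fewer than $m$ nonzero entries, the right side is at least $\ell^2/(24m)=R^2/(96m^3)$. This proves the second statement.

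\emph{Estimation error.} We use the following form of the van Trees inequality \citep{gill1995}. Let a scalar parameter have a smooth prior density on a compact interval, vanishing at both ends, with Fisher information $I_0$. Let the observation take finitely many values, with probabilities that are positive and smooth in the parameter, and with Fisher information at most $I$. Then every estimator has Bayes mean squared error at least $1/(I+I_0)$.

Draw $w_1^*,\dots,w_m^*$ independently from the density $(2/\ell)\sin^2(\pi u/\ell)$ on $[0,\ell]$, for which $I_0=4\pi^2/\ell^2\le159m^2/R^2$. The information in one sample about $w_j^*$ is
\[
\E\,\frac{\varphi'(\ip{w^*}{x})^2\,x_j^2}{1-\E[y\mid x]^2}\le\frac{16}{7m}\le\frac3m .
\]
Apply the inequality conditionally on the other coordinates of $w^*$ and on the learner's randomness:
\[
\E(w_{t,j}-w_j^*)^2\ge\frac{m}{3\,(t-1+53m^3/R^2)}.
\]
By \eqref{eq:excess}, the expected regret averaged over the prior is at least
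\[
\frac m{72}\sum_{t=1}^T\frac1{t-1+53m^3/R^2}\ge\frac m{72}\log\Big(1+\frac{R^2T}{53m^3}\Big).
\]
Some $w^*$ in the support of the prior attains at least this average. \qed

\end{document}
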